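# A Short Proof of the Regret Bound for Optimistic Gittins Indices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Farias and Gutin states that optimistic Gittins indices, used with discount factor $1-1/t$, attain the Lai-Robbins bound on Bernoulli bandits. Their argument estimates, period by period, the probability that the best arm is undervalued. This takes a chain of Binomial tail bounds and an induction on the lookahead.

This note proves the theorem by following one statistic: the posterior ratio of expected loss to expected gain against a fixed threshold. This ratio bounds the last period in which the best arm is undervalued, and its expectation is controlled by a geometric series. The only outside tools are the inequalities of Jensen and Hoeffding. The resulting bound holds at every horizon and is uniform in the lookahead. It also holds for exact Gittins indices.

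**Keywords:** multi-armed bandits; Gittins index; asymptotic optimality; likelihood ratios

## 1. Introduction

The optimistic Gittins index (OGI) values an arm as though its mean will be disclosed after $K$ further pulls. Theorem 1 in the manuscript of Farias and Gutin, cited below as FG, concerns Bernoulli arms with uniform priors. It says that playing the arm of largest index, with discount factor $1-1/t$ in period $t$, matches the regret lower bound of Lai and Robbins (1985). Two obstacles account for most of the length of its proof.

*Undervaluing the best arm:* FG bound the probability of this event in period $t$ by $O(t^{-1-h})$ for some $h>0$. They convert Beta tails to Binomial tails, split on the random number of pulls, compare two Binomial distribution functions by the method of types, and finish with inverse transform sampling.

*The implicit index:* For $K>1$ the index comes from an optimal stopping problem. FG study the convexity of its value function and argue by induction on $K$. One step of that induction, their inequality (23), is left unproved in the manuscript.

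The argument given here avoids both obstacles:

- One pointwise inequality compares the index with the loss-gain ratio for every finite $K$. This replaces the value function analysis and the induction.
- Periods of undervaluation are counted along each sample path, and one likelihood ratio calculation bounds their expected number. No posterior tail estimate is needed, and no probability is evaluated at a random sample size.
- One further stopping rule makes the constant independent of $K$ and covers $K=\infty$. For Bernoulli arms, this answers the first open question in Section 7 of FG.

### 1.1. Relevant Literature

OGI and its regret bound for $K=1$ are due to Gutin and Farias (2016). Comparisons and numbered references here are to the longer manuscript FG; I have not been able to consult the proofs in the journal version (Farias and Gutin 2022). The loss-gain ratio already appears, for $K=1$, in equation (34) of FG. The second implication of Lemma 1 below is a form of their optimism bound. Russo (2019) pairs that bound with an exploration phase of fixed length to find the asymptotics of the Gaussian Gittins index.

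Lattimore (2016) proves order-optimal regret for finite-horizon Gaussian Gittins indices. He bounds the index from below with a rule that soon abandons a bad arm and has a good chance of keeping a good one. Lemma 2 uses his idea, simplified by leaving a gap between the two kinds of arm.

Splitting the pulls at a threshold below the best mean is standard, and FG do so too. Agrawal and Goyal (2013) analyze Thompson Sampling by summing expected posterior odds over sample sizes, using Binomial estimates. Lemma 3 is an analogue of that bound with a different proof. Its first step, restricting a posterior integral and applying Jensen's inequality, is familiar from Bayesian asymptotics (Ghosal et al. 2000). Confining undervaluation to a random initial stretch of finite mean also occurs in the KL-UCB analysis of Lattimore and Szepesvári (2020, Chapter 10).

### 1.2. Structure of the paper

Section 2 fixes notation. Section 3 defines the index and relates it to the loss-gain ratio. Section 4 proves the regret bound, and Section 5 concludes. Appendix A treats the boundary case in which the best arm never fails.

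## 2. Model and Preliminaries

There are $A$ arms with means $\theta\in[0,1]^A$, and $\theta^*=\max_i\theta_i$. The $s$th pull of arm $i$ pays $X_{i,s}\sim\mathrm{Ber}(\theta_i)$, and all rewards are independent. The symbols $\mathsf E$ and $\mathbb P$ without subscripts refer to this fixed $\theta$. For $n\ge0$, put

$$S_{i,n}=\sum_{s=1}^nX_{i,s},\qquad L_{i,n}(x)=x^{S_{i,n}}(1-x)^{n-S_{i,n}},$$

with $0^0=1$. The prior is uniform, so the posterior $y_{i,n}$ after $n$ pulls of arm $i$ has density proportional to $L_{i,n}$.

If a policy $\pi$ pulls arm $i$ a total of $N_i(T)$ times in periods $1,\dots,T$, then

$$\mathrm{Regret}(\pi,T,\theta)=\sum_i(\theta^*-\theta_i)\,\mathsf E[N_i(T)].\tag{1}$$

The Bernoulli divergence is $d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with $0\log0=0$ and $d(p,1)=\infty$ for $p<1$.

We use the inequality of Hoeffding (1963) in the following form. If $\bar Z$ is the average of $n$ independent $\mathrm{Ber}(p)$ variables and $u>0$, then each of the events $\{\bar Z\ge p+u\}$ and $\{\bar Z\le p-u\}$ has probability at most $e^{-2nu^2}$.

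## 3. Gittins Indices and the Loss-Gain Ratio

Fix a posterior $y$, a discount factor $\gamma\in[0,1)$ and a lookahead $K\in\{1,2,\dots,\infty\}$. Under $\mathsf E_y$, draw $R\sim y$ and then draw rewards $Z_1,Z_2,\dots$ independently from $\mathrm{Ber}(R)$. The index $v^K_\gamma(y)$ is the solution $\lambda$ of

$$\frac{\lambda}{1-\gamma}=\sup_{1\le\sigma\le K}\mathsf E_y\left[\sum_{s=1}^{\sigma}\gamma^{s-1}Z_s+\frac{\gamma^\sigma}{1-\gamma}\Big(\lambda+\mathbb 1(\sigma=K)(R-\lambda)^+\Big)\right],\tag{2}$$

where $\sigma$ ranges over stopping times of $(Z_s)$ and $\gamma^\infty=0$. For finite $K$ this is equation (3) of FG, written with $\sigma=\tau-1$. For $K=\infty$ it defines the Gittins index.

In period $t$, the policy $\pi^{\mathrm{OG}}$ pulls an arm that maximizes

$$v_{i,t}:=v^K_{1-1/t}\big(y_{i,N_i(t-1)}\big).$$

Ties may be broken by any non-anticipating rule.

The event $\{\sigma\ge s\}$ is determined by $Z_1,\dots,Z_{s-1}$, so each $Z_s$ in (2) may be replaced by $R$. After multiplying by $1-\gamma$ and subtracting $\lambda$, equation (2) reads $G(\lambda)=0$, where

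$$G(\lambda)=\sup_{1\le\sigma\le K}\mathsf E_y[Y_\sigma],\qquad Y_\sigma=\big(1-\gamma^\sigma\mathbb 1(\sigma<K)\big)(R-\lambda)^+-(1-\gamma^\sigma)(\lambda-R)^+ .$$

As a function of $\lambda$, each $Y_\sigma$ is continuous with slopes between $-1$ and $-(1-\gamma)$. Hence $G$ is continuous and strictly decreasing, it has a unique zero, and

$$v^K_\gamma(y)\ge\lambda\iff G(\lambda)\ge0.$$

### 3.1. Comparing the index with a threshold

For $\lambda\in(0,1)$, define the *loss-gain ratio*

$$W_y(\lambda)=\frac{\mathsf E_y[(\lambda-R)^+]}{\mathsf E_y[(R-\lambda)^+]},$$

which is increasing in $\lambda$. In this subsection $\gamma=1-1/t$ for a real number $t\ge1$. Since $1/t\le1-\gamma^\sigma\le\sigma/t$, we have, with $\infty\cdot0=0$,

$$\mathbb 1(\sigma=K)(R-\lambda)^+-\frac\sigma t(\lambda-R)^+\;\le\;Y_\sigma\;\le\;(R-\lambda)^+-\frac1t(\lambda-R)^+.\tag{3}$$

**Lemma 1.** *For $\lambda\in(0,1)$ and finite $K$,*

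$$K\,W_y(\lambda)\le t\quad\Longrightarrow\quad v^K_\gamma(y)\ge\lambda\quad\Longrightarrow\quad W_y(\lambda)\le t.$$

*The second implication also holds for $K=\infty$.*

*Proof.* Take expectations in (3). The lower bound with $\sigma=K$ gives the first implication. The upper bound holds for every $\sigma$ and gives the second. ∎

Lemma 1 suffices for any fixed finite $K$. The next lemma serves only to remove the dependence on $K$.

**Lemma 2.** *If $0<\lambda<\lambda+\delta<1$ and $22\,\delta^{-4}\,W_y(\lambda+\delta)\le t$, then $v^K_\gamma(y)\ge\lambda$ for every $K\le\infty$.*

*Proof.* Let $m=\lceil8\delta^{-4}\rceil$. Comparing with an integral and using $e^{-x}\le1/x$, we get

$$\sum_{s>m}e^{-s\delta^2/2}\le\frac2{\delta^2}e^{-m\delta^2/2}\le\frac4{m\delta^4}\le\frac12.$$

Let $\rho\le\infty$ be the first $s>m$ at which the average of $Z_1,\dots,Z_s$ is below $\lambda+\delta/2$. Apply Hoeffding's inequality conditionally on $R$.

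- If $R\ge\lambda+\delta$, a union bound gives $\mathbb P_y(\rho=\infty\mid R)\ge1/2$.
- If $R\le\lambda$, then $\mathbb P_y(\rho>s\mid R)\le e^{-s\delta^2/2}$ for $s>m$. Hence $\mathsf E_y[\rho\mid R]\le m+3/2\le11\delta^{-4}$.

The lower bound in (3), with $\sigma=\min(\rho,K)$, now gives

$$G(\lambda)\ge\frac12\,\mathsf E_y[(R-\lambda-\delta)^+]-\frac{11}{\delta^4t}\,\mathsf E_y[(\lambda+\delta-R)^+]\ge0.\qquad∎$$

## 4. Analysis and Regret Bounds

The following statement contains Theorem 1 of FG, with their $T^*$ equal to $1$.

**Theorem 1.** *Let $\epsilon>0$ and $\theta\in[0,1]^A$. There is a constant $C(\epsilon,\theta)$ such that, for all $K\in\{1,2,\dots,\infty\}$ and all $T\ge1$,*

$$\mathrm{Regret}(\pi^{\mathrm{OG}},T,\theta)\le\sum_{i:\,\theta_i<\theta^*}\frac{(1+\epsilon)^2(\theta^*-\theta_i)}{d(\theta_i,\theta^*)}\log T+C(\epsilon,\theta).$$

*Proof.* Label the arms so that $\theta_1=\theta^*$, and fix an arm $i$ with $\theta_i<\theta^*$. Choose

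$$\theta_i<a<b<\lambda<\theta^*,$$

and set $\delta=(\theta^*-\lambda)/2$, $\eta=\lambda+\delta$ and $M=22\delta^{-4}$. Write $W_{j,n}$ for the loss-gain ratio of $y_{j,n}$, so that

$$W_{j,n}(\lambda)=\frac{\int_0^\lambda(\lambda-x)L_{j,n}(x)\,dx}{\int_\lambda^1(z-\lambda)L_{j,n}(z)\,dz}.\tag{4}$$

Consider a period $t\le T$ in which arm $i$ is pulled.

- If $v_{1,t}<\lambda$, Lemma 2 gives $t<M\,W_{1,N_1(t-1)}(\eta)\le M\sum_nW_{1,n}(\eta)$. The last quantity does not depend on $t$, so it bounds the number of such periods. (For finite $K$, Lemma 1 gives the same with $M=K$.)
- If $v_{1,t}\ge\lambda$, then $v_{i,t}\ge\lambda$ as well. Lemma 1 gives $W_{i,n}(\lambda)\le T$ for $n=N_i(t-1)$, and different pulls of arm $i$ have different values of $n$.

Therefore, on every sample path,

$$N_i(T)\le M\underbrace{\sum_{n\ge0}W_{1,n}(\eta)}_{\mathrm I}+\underbrace{\sum_{n\ge0}\mathbb 1\big(W_{i,n}(\lambda)\le T\big)}_{\mathrm{II}}.\tag{5}$$

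Each sum involves the rewards of a single arm, and neither involves the policy. Lemmas 3 and 4 bound their expectations.

**Lemma 3 (Bound on term I).** $\mathsf E[\mathrm I]\le21\,\delta^{-4}$.

*Proof.* Let $h=\delta/3$ and $J=[\eta+h,\eta+2h]$, the middle third of $[\eta,\theta^*]$. Restrict the denominator of $W_{1,n}(\eta)$ to $J$, and apply Jensen's inequality to $u\mapsto1/u$ under the uniform law on $J$:

$$W_{1,n}(\eta)\le\frac{\int_0^\eta L_{1,n}(x)\,dx}{h\int_JL_{1,n}(z)\,dz}\le\frac1{h^3}\int_0^\eta\!\int_J\frac{L_{1,n}(x)}{L_{1,n}(z)}\,dz\,dx.$$

For $x\le\eta$ and $z\in J$, both $z-x$ and $\theta^*-z$ are at least $h$, and $z(1-z)\le1/4$. By independence of the rewards,

$$\mathsf E\left[\frac{L_{1,n}(x)}{L_{1,n}(z)}\right]=\left(\theta^*\frac xz+(1-\theta^*)\frac{1-x}{1-z}\right)^n=\left(1-\frac{(z-x)(\theta^*-z)}{z(1-z)}\right)^n\le(1-4h^2)^n.$$

Thus $\mathsf E[W_{1,n}(\eta)]\le h^{-2}(1-4h^2)^n$. Summing over $n$ gives $1/(4h^4)\le21\delta^{-4}$. ∎

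**Lemma 4 (Bound on term II).**

$$\mathsf E[\mathrm{II}]\le\frac{\log T-2\log(b-a)}{d(b,\lambda)}+1+\frac1{2(a-\theta_i)^2}.$$

*Proof.* Suppose that $S_{i,n}\le na$. Then $L_{i,n}$ is nonincreasing on $[a,1]$. The interval $[a,b]$ contributes at least $L_{i,n}(b)(b-a)^2/2$ to the numerator in (4), and the denominator is at most $L_{i,n}(\lambda)/2$. Therefore

$$W_{i,n}(\lambda)\ge(b-a)^2\left(\frac b\lambda\right)^{S_{i,n}}\left(\frac{1-b}{1-\lambda}\right)^{n-S_{i,n}}\ge(b-a)^2e^{n\,d(b,\lambda)},\tag{6}$$

where the last step uses $b<\lambda$ and $S_{i,n}\le nb$. Such an $n$ contributes to II only if $0\le n\le(\log T-2\log(b-a))/d(b,\lambda)$.

By Hoeffding's inequality, the expected number of $n$ with $S_{i,n}>na$ is at most

$$\sum_{n\ge1}e^{-2n(a-\theta_i)^2}\le\frac1{2(a-\theta_i)^2}.\qquad∎$$

Substituting the two lemmas into (5), we obtain

$$\mathsf E[N_i(T)]\le\frac{\log T-2\log(b-a)}{d(b,\lambda)}+1+\frac1{2(a-\theta_i)^2}+\frac{462}{\delta^8}.\tag{7}$$

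If $\theta^*<1$, continuity of $d$ on $[0,1]\times(0,1)$ lets us choose $a,b,\lambda$, depending only on $\epsilon$ and $\theta$, so that $d(b,\lambda)\ge d(\theta_i,\theta^*)/(1+\epsilon)^2$. The theorem then follows from (1) and (7).

If $\theta^*=1$, the divergences are infinite and the theorem asserts bounded regret. Appendix A obtains this from (6) by letting $\lambda$ increase with $t$. ∎

### 4.1. Generalizations

*Discount schedules.* Theorem 1 holds for $\gamma_t=1-1/H_t$ whenever $t\le H_t\le\kappa t$, with a constant that also depends on $\kappa$. Apply Lemmas 1 and 2 with $H_t$ in place of $t$. The only change is that $\log\kappa$ is added to the first numerator in (7) and to the numerator in (8) below. This covers the tuning parameter of FG, where $H_t=t+\alpha$ with $\alpha\ge0$. It also covers their doubling policy, where $K=\infty$ and $H_t=2^{\lfloor\log_2t\rfloor+1}$.

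*Priors.* When $\theta^*<1$, the uniform prior may be replaced by any prior $q$ with support $[0,1]$, with a constant that also depends on $q$. Section 3 is unchanged, and the integrals in Section 4 are taken against $q$. The bound in Lemma 3 becomes $1/(4h^3q(J))$, and the factor $(b-a)^2$ in (6) becomes $(\lambda-b)\,q([a,b])$.

## 5. Conclusions

The regret bound comes from two facts about the loss-gain ratio. For an arm whose mean is above the threshold, its expectation decays geometrically in the sample size. For an arm whose mean is below the threshold, it grows exponentially at a rate arbitrarily close to the Kullback-Leibler divergence. The lookahead enters only through inequality (3).

The constant $C(\epsilon,\theta)$ obtained here grows quickly as the gaps shrink, so the bound cannot simply be integrated over the prior. In particular, it does not settle the conjecture of FG that the doubling policy has Bayes risk $O(\log^2T)$.

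## References

Agrawal S, Goyal N (2013) Further optimal regret bounds for Thompson sampling. *AISTATS*, 99–107.

Farias VF, Gutin E (undated) Optimistic Gittins indices. Manuscript, Massachusetts Institute of Technology. Cited as FG.

Farias VF, Gutin E (2022) Optimistic Gittins indices. *Operations Research*, doi:10.1287/opre.2021.2207.

Ghosal S, Ghosh JK, van der Vaart AW (2000) Convergence rates of posterior distributions. *Annals of Statistics* 28(2):500–531.

Gutin E, Farias VF (2016) Optimistic Gittins indices. *Advances in Neural Information Processing Systems* 29, 3153–3161.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6(1):4–22.

Lattimore T (2016) Regret analysis of the finite-horizon Gittins index strategy for multi-armed bandits. *COLT*; arXiv:1511.06014.

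Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

Russo D (2019) A note on the equivalence of upper confidence bounds and Gittins indices for patient agents. arXiv:1904.04732.

## A. Proof of Theorem 1 when $\theta^*=1$

*Proof.* Fix $\theta_i<a<b<1$. Almost surely $L_{1,n}(x)=x^n$ for every $n$. This function is nondecreasing, so (4) gives $W_{1,n}(1-\delta)\le\delta^{-2}$ for all $\delta\in(0,1)$.

Put $\delta_t=t^{-1/7}$ and $\lambda_t=1-2\delta_t$. Choose $t_0$ such that $\lambda_t>b$ and $22\delta_t^{-6}\le t$ for all $t\ge t_0$. By Lemma 2, $v_{1,t}\ge\lambda_t$ in every period $t\ge t_0$.

Suppose arm $i$ is pulled in such a period after $n$ earlier pulls. Then $v_{i,t}\ge\lambda_t$, so Lemma 1 gives $W_{i,n}(\lambda_t)\le t$. By (6), either $S_{i,n}>na$ or

$$n\le n_0:=\sup_{t\ge t_0}\frac{\log t-2\log(b-a)}{d(b,\lambda_t)}.\tag{8}$$

The supremum is finite because $d(b,\lambda_t)/\log t\to(1-b)/7>0$. Counting as in Lemma 4,

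$$\mathsf E[N_i(T)]\le t_0+n_0+1+\frac1{2(a-\theta_i)^2}$$

for all $T$ and $K$. By (1), the regret is bounded by a constant depending only on $\theta$. ∎
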